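\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ess}{\mathbf{s}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Sub-Gaussian Error Bound for the
Infinite-Dimensional Randomised SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch-Davies and Webb recently bounded the Hilbert--Schmidt error of the
randomised SVD when an operator between Hilbert spaces is sketched with
independent isotropic sub-Gaussian functionals. Their argument rests on a sharp
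estimate for the smallest singular value of a random matrix, whose explicit
constants come from a computer-assisted proof. We give a short, self-contained
proof that needs no such estimate. It follows a single potential of the residual
as the samples are added one at a time. The constants in their theorem are
obtained by hand, and the conclusion is stronger: one of the two failure
probabilities disappears, and the approximation factor tends to $1$ as the number
of samples grows.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55;
Secondary 60B20, 60E15, 68W20.

\medskip
\noindent\textbf{Keywords.} Randomised SVD, sub-Gaussian sketches, sketch
functionals, potential functions.

\section{Introduction}

This paper gives a simpler proof of the main theorem of Lynch-Davies and
Webb~\cite{LDW} on the randomised SVD with sub-Gaussian sketches. The proof
consists of one lemma on the effect of a single sample, one lemma on moments, and
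Markov's inequality. It uses no result from random matrix theory.

We begin with some background. To approximate an operator $A$, the randomised SVD
applies it to $\ell$ random vectors, finds an orthonormal basis $Q$ for the span
of the images, and returns $\hat A=QQ^TA$. The benchmark is the error
$\|\Sigma_\perp\|_{HS}$ of the best rank-$k$ approximation, where
$\Sigma_\perp=\mathrm{diag}(\sigma_{k+1},\sigma_{k+2},\dots)$ holds the trailing
singular values of $A$. The standard analysis, for matrices and Gaussian vectors,
is due to Halko--Martinsson--Tropp~\cite{HMT}. It was extended to sub-Gaussian
vectors by Saibaba--Mi\k{e}dlar~\cite{SM}, and to operators with Gaussian sketches
by Boull\'e--Townsend~\cite{BT} and Kressner--Persson--Uschmajew~\cite{KPU}. The
following result covers both extensions. Its terms are defined in
Section~\ref{sec:defs}.

\begin{theorem}[{Lynch-Davies, Webb~\cite[Theorem 3.15 and Remark 3.24]{LDW}}]
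\label{thm:LDW}
Let $A$ be a Hilbert--Schmidt operator between real separable Hilbert spaces, and
compute $\hat A$ from $\ell$ independent isotropic sketch functionals with
sub-Gaussian norm at most $K$. Put $L=\log(eK)$ and
\[
(a,b)=\begin{cases}(1.32,\ 1.12)&\text{if }K=1,\\
(3.84KL,\ 1.58K\sqrt L)&\text{if }K>1.\end{cases}
\]
Suppose that $u,t\ge0$ and $D=\sqrt\ell-K\sqrt k-a-bt>0$. Then, with probability
at least $1-e^{(\ell/6)(1/2-u)}-e^{-t^2/2}$,
\[
\|A-\hat A\|_{HS}^2\le\|\Sigma_\perp\|_{HS}^2
\left(1+\frac{\ell(1+K^2u)}{D^2}\right).
\]
\end{theorem}

The existing proof has three parts. A structural inequality bounds the error
using two blocks of the sketch, a concentration inequality controls the trailing
block, and a theorem of Webb and Lynch-Davies~\cite{WLD} controls the smallest
singular value of the leading block. Most of the difficulty lies in the third
part. The proof in~\cite{WLD} moves a spectral barrier by implicitly defined
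shifts, adds correcting shifts in the manner of Chafa\"i--Tikhomirov~\cite{CT},
and truncates the shifts to obtain sub-exponential estimates. This gives
unspecified universal constants. Numerical values come from a separate
computer-assisted proof.

We dispense with all three parts and work with the residual $A-\hat A$ itself. We
attach to it a potential, defined as a minimum over one real parameter. Each new
sample lowers the potential by at least one on average, until the minimiser
reaches zero. At that moment the potential equals $D^2$ times the squared error.
The outcome, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:intro}
\|A-\hat A\|_{HS}\le\left(1+\frac{K\sqrt k+a}{D}\right)\|\Sigma_\perp\|_{HS}
\end{equation}
with probability at least $1-e^{-t^2/2}$. The factor in~\eqref{eq:intro} is at
most $\sqrt\ell/D$, so Theorem~\ref{thm:LDW} follows for every $u$.

Several of the ingredients have a history. Following the trace of a resolvent
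through rank-one updates is the method of
Batson--Spielman--Srivastava~\cite{BSS}, which
Srivastava--Vershynin~\cite{SV} and Yaskov~\cite{Y} applied to random vectors.
The last of these papers also bounds the mean of a ratio of quadratic forms by
Cauchy--Schwarz, as we do. Allen-Zhu--Liao--Orecchia~\cite{ALO} recast barriers as
optimisation problems. Derezi\'nski--Liang--Liao--Mahoney~\cite{DLLM} used
rank-one updates to study sub-Gaussian residuals under a stable rank assumption.
The closest work is~\cite{WLD}. There too, exponential moments are iterated over
the samples, and a weighted mean is controlled by Cauchy--Schwarz and the bound of
Hsu--Kakade--Zhang~\cite{HKZ}. Our contribution is the
potential~\eqref{eq:Phi}, whose optimality condition removes the need for shifts
and corrections.

Section~\ref{sec:setting} fixes notation and reduces the problem to matrices.
Section~\ref{sec:subg} contains the proof, and Section~\ref{sec:conc} concludes.

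\section{The Randomised SVD with Sketch Functionals}\label{sec:setting}

\subsection{Definitions and Notation}\label{sec:defs}

Let $\mathcal H,\mathcal K$ be real separable Hilbert spaces, and let
$A=\sum_i\sigma_iu_iv_i^T$ be the SVD of a Hilbert--Schmidt operator
$A:\mathcal H\to\mathcal K$.

\begin{definition}[\cite{LDW}]
A \emph{sketch functional} is a bounded linear map
$\ess:\mathcal H\to L^2(\Prob)$ whose values are centred. It is \emph{isotropic
with sub-Gaussian norm at most $K$} if
\begin{equation}\label{eq:subg}
\E[\ess(x)^2]=\|x\|^2\quad\text{and}\quad
\E[e^{\ess(x)}]\le e^{K^2\|x\|^2/2}\qquad\text{for all }x.
\end{equation}
A random vector $\omega\in\mathbb R^n$ satisfies~\eqref{eq:subg} if the functional
$x\mapsto x^T\omega$ does.
\end{definition}

Condition~\eqref{eq:subg} forces $K\ge1$. The series
$A\ess=\sum_i\sigma_i\ess(v_i)u_i$ converges in $\mathcal K$ almost surely,
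because $\E\sum_i\sigma_i^2\ess(v_i)^2<\infty$. Given independent
$\ess_1,\dots,\ess_\ell$ satisfying~\eqref{eq:subg}, not necessarily with the same
law, we set $\hat A=QQ^TA$, where $QQ^T$ is the orthogonal projector onto the span
of $A\ess_1,\dots,A\ess_\ell$.

Throughout, $L,a,b,D$ are as in Theorem~\ref{thm:LDW}, $D>0$, and
\[
N=K\sqrt k+a,\qquad\kappa=2b^2+\tfrac12,\qquad\text{so that}\quad
N+D=\sqrt\ell-bt .
\]
The claim~\eqref{eq:intro} is trivial if $k=0$ or $t=0$, so we assume $k\ge1$ and
$t>0$.

\subsection{Reduction to Finite Dimensions}

\begin{lemma}\label{lem:reduction}
Let $A_n=\sum_{i\le n}\sigma_iu_iv_i^T$, and compute $\hat A_n$ from the same
sketch as $\hat A$. Then almost surely $A_n-\hat A_n\to A-\hat A$ in the
Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
Fix an outcome, and let the columns of $Y$ be a maximal linearly independent
subfamily of the $A\ess_j$. Let $Y_n$ be the projection of $Y$ onto the span of
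$u_1,\dots,u_n$. Its columns have the same span as the $A_n\ess_j$, and
$Y_n\to Y$. As $Y^TY$ is invertible, the projectors $Y_n(Y_n^TY_n)^{-1}Y_n^T$ are
defined for large $n$ and converge in norm to $QQ^T$. Finally,
$\|A_n-A\|_{HS}\to0$.
\end{proof}

By Fatou's lemma, any bound $\Prob(\|A_n-\hat A_n\|_{HS}>c)\le p$ that holds for
all $n$ also holds for $A$. In the bases $(u_i)$ and $(v_i)$, the operator $A_n$
is an $n\times n$ matrix, sketched by the independent vectors
$\omega_j=(\ess_j(v_i))_{i\le n}$, which satisfy~\eqref{eq:subg}. Its trailing
singular values are no larger than those of $A$. It is therefore enough to treat
square matrices.

\section{Sub-Gaussian Sketches}\label{sec:subg}

We first define the potential and study one sample, and then deduce the error
bounds. The moment estimates that we need are proved in
Section~\ref{sec:moments}.

\subsection{A Potential for the Residual}

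For an $n\times n$ matrix $B$ and $z\ge0$, let
\[
\phi_B(z)=\frac{\mathrm d}{\mathrm dz}\log\det(I+zBB^T)=\sum_ir_i(z),
\qquad r_i(z)=\frac{\sigma_i(B)^2}{1+z\sigma_i(B)^2}.
\]
Note that $\phi_B(0)=\|B\|_{HS}^2$, $r_i'=-r_i^2$ and $zr_i\le1$. The number
$z\phi_B(z)$ is a soft version of the rank of $B$. Next, put $h=2.3L$ and
\[
F(d)=\int_0^df(\max\{1,x\})\,\mathrm dx,\qquad
f(x)=\begin{cases}1+2/x&\text{if }K=1,\\
K^2\big(1+2\sqrt{h/x}+2h/x\big)&\text{if }K>1.\end{cases}
\]
The function $F$ is increasing, concave and continuously differentiable, with
$F(0)=0$. One can think of $F(d)\approx K^2d$ as the number of samples needed to
remove $d$ dimensions from the residual.

\begin{definition}
With $z_0=kD/N$, the \emph{potential} of $B$ is
\begin{equation}\label{eq:Phi}
\Phi(B)=\min_{0\le z\le z_0}\Big\{F\big(z\phi_B(z)\big)+D^2\phi_B(z)\Big\}.
\end{equation}
We call $B$ \emph{finished} if $z=0$ is a minimiser, that is, if
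$\Phi(B)=D^2\|B\|_{HS}^2$.
\end{definition}

The potential is nonnegative and continuous in $B$.

\begin{lemma}[One sample]\label{lem:step}
Fix $B$ and let $\omega$ satisfy~\eqref{eq:subg}. Put $B_+=(I-qq^T)B$, where
$q=B\omega/\|B\omega\|$, or $q=0$ if $B\omega=0$. Then $\phi_{B_+}\le\phi_B$ and
$\Phi(B_+)\le\Phi(B)$. If $B$ is not finished, then for all $\theta>0$,
\[
\E\big[e^{\theta\Phi(B_+)}\big]\le
\exp\left(\theta\Phi(B)-\frac{\theta}{1+2b^2\theta}\right).
\]
\end{lemma}

\begin{proof}
\underline{Step 1: The update.}
Let $X$ be the coordinate vector of $\omega$ in an orthonormal basis of right
singular vectors of $B$. It also satisfies~\eqref{eq:subg}. If $B\omega\neq0$,
Cramer's rule in an orthonormal basis containing $q$ gives
\[
\frac{\det(I+zB_+B_+^T)}{\det(I+zBB^T)}=q^T(I+zBB^T)^{-1}q
=\frac{\sum_ir_i(z)X_i^2}{\|B\omega\|^2}.
\]
Taking logarithmic derivatives,
\begin{equation}\label{eq:update}
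\phi_B(z)-\phi_{B_+}(z)=\frac{\sum_ir_i(z)^2X_i^2}{\sum_ir_i(z)X_i^2}\ge0 .
\end{equation}
This also holds when $B\omega=0$ if we read $0/0$ as $0$, which we do from now on.
Since $F$ is increasing, $\Phi(B_+)\le\Phi(B)$.

\underline{Step 2: The drop in potential.}
Suppose that $B$ is not finished, so that $B\ne0$, and fix a minimiser $z>0$
in~\eqref{eq:Phi}. At this $z$, write
\[
\phi=\sum_ir_i,\qquad\psi=\sum_ir_i^2,\qquad\gamma=F'(z\phi),\qquad
\xi=\frac1\psi\sum_ir_i^2X_i^2,\qquad\eta=\frac1\phi\sum_ir_iX_i^2 .
\]
Decreasing $z$ cannot lower the objective in~\eqref{eq:Phi}, so its derivative
$\gamma(\phi-z\psi)-D^2\psi$ is at most zero. In other words,
$(z\gamma+D^2)\psi\ge\gamma\phi$. Now bound $\Phi(B_+)$ by using the same $z$. By
the concavity of $F$ and~\eqref{eq:update},
\[
\Phi(B)-\Phi(B_+)\ge(z\gamma+D^2)\big(\phi-\phi_{B_+}(z)\big)
=(z\gamma+D^2)\frac{\psi\xi}{\phi\eta}\ge\frac{\gamma\xi}{\eta}=:Z .
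\]

\underline{Step 3: Averaging.}
Isotropy gives $\E[\xi]=1$. Since $zr_i\le1$, the number $m=\phi/\max_ir_i$ is at
least $z\phi$. So Lemma~\ref{lem:moments} below gives $\E[\xi^2]\le\kappa$ and
$\E[\xi\eta]\le F'(m)\le\gamma$. By $e^{-x}\le1/(1+x)$ and Cauchy--Schwarz,
\[
1-\E[e^{-\theta Z}]\ge\E\left[\frac{\theta\xi}{\eta/\gamma+\theta\xi}\right]
\ge\frac{\theta\,(\E[\xi])^2}{\E[\xi(\eta/\gamma+\theta\xi)]}
\ge\frac{\theta}{1+\kappa\theta}.
\]
For $0\le x<1$, comparing power series shows that $\log(1-x)\le-x/(1-x/2)$. With
$x=\theta/(1+\kappa\theta)$, this gives
$\log\E[e^{-\theta Z}]\le-\theta/(1+2b^2\theta)$.
\end{proof}

\subsection{Low-Rank Operator Approximation Results}

\begin{theorem}\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:LDW}, with probability at least
$1-e^{-t^2/2}$,
\[
\|A-\hat A\|_{HS}\le\frac{N+D}{D}\,\|\Sigma_\perp\|_{HS}
\le\frac{\sqrt\ell}{D}\,\|\Sigma_\perp\|_{HS}.
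\]
In particular, Theorem~\ref{thm:LDW} holds.
\end{theorem}

\begin{proof}
By scaling, it is enough to show that
\[
\|\Sigma_\perp\|_{HS}\le1\quad\Longrightarrow\quad
\Prob\big(\|A-\hat A\|_{HS}>(N+D)/D\big)\le e^{-t^2/2}.
\]
(If $\Sigma_\perp=0$, apply this to $cA$ and let $c\to\infty$.) By
Lemma~\ref{lem:reduction}, we may take $A$ to be a square matrix, sketched by
$\omega_1,\dots,\omega_\ell$. Let $B_j$ be the residual after $j$ samples, so that
$B_0=A$ and $B_\ell=A-\hat A$. By Gram--Schmidt, $B_{j+1}$ is obtained from $B_j$
and $\omega_{j+1}$ by the update in Lemma~\ref{lem:step}.

\underline{Step 1: A finished residual is small.}
Bound $r_i(z_0)$ by $1/z_0$ for $i\le k$ and by $\sigma_i^2$ for $i>k$. This gives
$\phi_A(z_0)\le k/z_0+1=(N+D)/D$. Lemma~\ref{lem:moments} shows that
$F(k)\le N^2$, and $F(ck)\le cF(k)$ for $c\ge1$ by concavity. Hence
\begin{equation}\label{eq:initial}
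F\big(z_0\phi_A(z_0)\big)\le F\Big(\frac{N+D}{N}\,k\Big)\le N(N+D),
\end{equation}
and so $\Phi(A)\le N(N+D)+D(N+D)=(N+D)^2$. If some $B_j$ is finished, then
\[
D^2\|A-\hat A\|_{HS}^2\le D^2\|B_j\|_{HS}^2=\Phi(B_j)\le\Phi(A)\le(N+D)^2,
\]
which is the required bound.

\underline{Step 2: Some residual is likely to be finished.}
Let $\mathcal E_j$ be the event that none of $B_0,\dots,B_{j-1}$ is finished. Then
$\mathcal E_{j+1}\subseteq\mathcal E_j$, and both $\mathcal E_{j+1}$ and $B_j$ are
determined by $\omega_1,\dots,\omega_j$. Conditioning on these vectors,
Lemma~\ref{lem:step} gives
\[
\E\big[\mathbf 1_{\mathcal E_{j+1}}e^{\theta\Phi(B_{j+1})}\big]\le
e^{-\theta/(1+2b^2\theta)}\,
\E\big[\mathbf 1_{\mathcal E_j}e^{\theta\Phi(B_j)}\big].
\]
Iterating and using $\Phi\ge0$,
\[
\Prob(\mathcal E_\ell)\le
\exp\left(\theta(N+D)^2-\frac{\ell\theta}{1+2b^2\theta}\right).
\]
Choose $\theta=t/(2b(N+D))$. Then $1+2b^2\theta=\sqrt\ell/(N+D)$, and the exponent
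equals $\theta(N+D)(N+D-\sqrt\ell)=-t^2/2$.
\end{proof}

\begin{remark}
As noted in~\cite{LDW}, the bound in Theorem~\ref{thm:LDW} never falls below
$2\|\Sigma_\perp\|_{HS}^2$, because the two blocks of the sketch are estimated
separately. The factor in Theorem~\ref{thm:main} tends to $1$ as $\ell\to\infty$
with $k,K,t$ fixed.
\end{remark}

The same argument also yields the bound for general covariance
in~\cite[Theorem 3.18]{LDW}. This corollary is not needed elsewhere. We split the
SVD as $A=U_k\Sigma_kV_k^T+U_\perp\Sigma_\perp V_\perp^T$ and write
$\rho=(N+D)/D$.

\begin{corollary}\label{cor:cov}
Let $C$ be a bounded symmetric positive semi-definite operator on $\mathcal H$
such that $T=V_k^TC^{1/2}$ has rank $k$. Compute $\hat A$ from the samples
$(AC^{1/2})\ess_j$, with $\ess_j$ as above. Then, with probability at least
$1-e^{-t^2/2}$,
\[
\|A-\hat A\|_{HS}^2\le\|\Sigma_\perp\|_{HS}^2
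+\rho^2\,\frac{\|\Sigma_\perp V_\perp^TC^{1/2}\|_{HS}^2}{\sigma_k(T)^2}.
\]
\end{corollary}

\begin{proof}
We first show that when $C=I$, with the stated probability,
\begin{equation}\label{eq:kyfan}
\sum_{i\le k}\sigma_i(A-\hat A)^2\le(\rho^2-1)\|\Sigma_\perp\|_{HS}^2 .
\end{equation}
Make the same reductions as in Theorem~\ref{thm:main}. Outside $\mathcal E_\ell$,
some $B=B_j$ is finished. Compare $z=0$ with $z=z_0$ in~\eqref{eq:Phi}, and use
$\phi_B\le\phi_A$ and~\eqref{eq:initial}, to get
\[
\sum_{i\le k}\sigma_i(B)^2-\frac k{z_0}\le\|B\|_{HS}^2-\phi_B(z_0)
\le\frac{N(N+D)}{D^2}.
\]
Since $k/z_0=N/D$ and $\sigma_i(A-\hat A)\le\sigma_i(B)$, this
proves~\eqref{eq:kyfan}.

For general $C$, let $\Pi=I-QQ^T$ and $E=U_\perp\Sigma_\perp V_\perp^TC^{1/2}$, so
that $AC^{1/2}=U_k\Sigma_kT+E$. Let $W$ have $k$ orthonormal columns with
$T=TWW^T$. The rank-$k$ approximation $AC^{1/2}WW^T$ to $AC^{1/2}$ has error
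$E(I-WW^T)$. So~\eqref{eq:kyfan}, applied to $AC^{1/2}$, and Cauchy--Schwarz give
\begin{align*}
\sigma_k(T)\|\Pi U_k\Sigma_k\|_{HS}
&\le\|\Pi U_k\Sigma_kTW\|_{HS}\le\|\Pi AC^{1/2}W\|_{HS}+\|EW\|_{HS}\\
&\le\sqrt{\rho^2-1}\,\|E(I-WW^T)\|_{HS}+\|EW\|_{HS}\le\rho\|E\|_{HS}.
\end{align*}
Finally,
$\|\Pi A\|_{HS}^2\le\|\Pi U_k\Sigma_k\|_{HS}^2+\|\Sigma_\perp\|_{HS}^2$.
\end{proof}

\subsection{Sub-Gaussian Quadratic Forms}\label{sec:moments}

It remains to prove the moment estimates. For $K>1$, the bound~\eqref{eq:HKZ}
below and its proof by Gaussian averaging are from~\cite{HKZ}, and the order
$K^2L$ of the fourth moment is known from Jeong--Li--Plan--Y{\i}lmaz~\cite{JLPY}.
All numerical constants come from the tangent line inequality
\begin{equation}\label{eq:tangent}
\log y\le\log c-1+y/c\qquad(y,c>0).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $X\in\mathbb R^n$ satisfy~\eqref{eq:subg}, and let $r_1,\dots,r_n\ge0$ be not
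all zero. Put
\[
\xi=\frac{\sum_ir_i^2X_i^2}{\sum_ir_i^2},\qquad
\eta=\frac{\sum_ir_iX_i^2}{\sum_ir_i},\qquad
m=\frac{\sum_ir_i}{\max_ir_i}\ge1 .
\]
Then $\E[\xi^2]\le\kappa$ and $\E[\xi\eta]\le f(m)=F'(m)$. Moreover,
$F(k)\le N^2$.
\end{lemma}

\begin{proof}
Normalise so that $\sum_ir_i=1$ and $\max_ir_i=1/m$. By convexity,
$\E[\xi^2]\le\max_i\E[X_i^4]$. Let $g_1,\dots,g_n$ be independent standard normal
variables, independent of $X$.

\underline{The case $K=1$.}
In the inequality $\E[\cosh(\lambda x^TX)]\le e^{\lambda^2\|x\|^2/2}$, the two
sides agree to order $\lambda^2$. The terms of order $\lambda^4$ give
$\E[(x^TX)^4]\le3\|x\|^4$, and in particular $\E[X_i^4]\le3\le\kappa$. For a
probability vector $p$, take $x_i=\sqrt{p_i}\,g_i$ and average over $g$:
\[
\E\Big[\Big(\sum_ip_iX_i^2\Big)^2\Big]\le
\E\Big[\Big(\sum_ip_ig_i^2\Big)^2\Big]=1+2\sum_ip_i^2 .
\]
Hence $\Var(\xi)\Var(\eta)\le4\sum_ir_i^4/\sum_ir_i^2\le4/m^2$, and so
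$\E[\xi\eta]\le1+2/m$. Lastly, \eqref{eq:tangent} with $y=\sqrt k$ and $c=2$ gives
\[
F(k)=k+2+2\log k\le(\sqrt k+1)^2\le N^2 .
\]

\underline{The case $K>1$: fourth moments.}
Let $\mu=\E[X_i^4]\ge1$. Jensen's inequality for the probability measure
$X_i^2\,\mathrm d\Prob$ gives $\E[X_i^{2j}]\ge\mu^{j-1}$ for integers $j\ge1$, and
this is also true for $j=0$. Summing the series for $\cosh$,
\[
\frac{e^{\lambda\sqrt\mu}}{2\mu}\le\frac{\cosh(\lambda\sqrt\mu)}{\mu}
\le\E[\cosh(\lambda X_i)]\le e^{K^2\lambda^2/2}.
\]
Take $\lambda=\sqrt\mu/K^2$ to get $\mu/K^2\le2\log(2\mu/K^2)+4\log K$. Now
apply~\eqref{eq:tangent} with $(y,c)=(2\mu/K^2,21)$ and with $(y,c)=(20/K^2,1)$.
After rearranging, these give
\[
\frac{\mu}{K^2}\le\frac{21}{17}(4.09+4\log K)\le5.06+4.942\log K,\qquad
\frac1{2K^2}\ge0.099-0.05\log K .
\]
Subtracting, $\mu-\frac12\le4.992K^2L\le2b^2$. Thus $\E[\xi^2]\le\kappa$.

\underline{The case $K>1$: the mixed moment.}
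Let $0<\lambda<m/2$. Apply~\eqref{eq:subg} with
$x_i=\sqrt{2\lambda r_i}\,g_i/K$ and average over $g$. Using
$-\frac12\log(1-2y)\le y+y^2/(1-2y)$ and $\sum_ir_i^2\le1/m$, we get
\begin{equation}\label{eq:HKZ}
\log\E[e^{\lambda\eta/K^2}]\le\log\E\big[e^{\lambda\sum_ir_ig_i^2}\big]
=-\frac12\sum_i\log(1-2\lambda r_i)\le\lambda+\frac{\lambda^2}{m-2\lambda}.
\end{equation}
Jensen's inequality for the probability measure $\xi\,\mathrm d\Prob$, followed by
Cauchy--Schwarz, gives
\[
e^{\lambda\E[\xi\eta]/K^2}\le\big(\E[\xi e^{\lambda\eta/(2K^2)}]\big)^2
\le\kappa\,\E[e^{\lambda\eta/K^2}].
\]
Since $\kappa\le5.5K^2L$, inequality~\eqref{eq:tangent} with $(y,c)=(5.5L,20)$
shows that $\log\kappa\le2.3L=h$. Choosing $1/\lambda=2/m+1/\sqrt{hm}$, we obtain
\[
\E[\xi\eta]\le K^2\Big(1+\frac h\lambda+\frac{\lambda}{m-2\lambda}\Big)=f(m).
\]
Lastly, \eqref{eq:tangent} with $y=\sqrt k$ and $c=6$ gives
$1+\log k\le2.6+\sqrt k/3$. Integrating $f$ and using $L\ge1$,
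\[
\frac{F(k)}{K^2}\le k+4\sqrt{hk}+2h(1+\log k)\le k+7.64L\sqrt k+12L
\le(\sqrt k+3.84L)^2=\frac{N^2}{K^2}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}

The sub-Gaussian error bound of~\cite{LDW} can be proved by following one
potential of the residual, without estimating the smallest singular value of any
part of the sketch. The distribution of the sketch enters only through isotropy
and the two moments in Lemma~\ref{lem:moments}. Any other class of independent
isotropic sketches with such moment bounds can be treated in the same way.

There are two limitations. First, we bypass the singular value theorem
of~\cite{WLD} and do not reprove it. We obtain the constants stated
in~\cite{LDW}, but not the smaller values $a=0.42$ (for $K=1$) and $a=2.45KL$ that
the computer-assisted proof reported in~\cite{WLD} has since reached. Second, for
fixed $K$ and $t$ our factor exceeds $1$ by a term of order $\sqrt{k/\ell}$ as
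$\ell\to\infty$, whereas the Gaussian bound on the mean error in~\cite{HMT} has an
excess of order $k/\ell$.

\section*{Tool and Computational Resource Disclosure}

This paper was written by Claude, an AI model made by Anthropic. No step of the
proof relies on machine computation. The logarithms in Lemma~\ref{lem:moments} are
needed only to the accuracy $\log2<0.7$, $\log6<1.8$, $2.99<\log20<3$ and
$\log21<3.045$.

\end{document}
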